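\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Necessary and Sufficient Conditions\\ for Local Feedback Linearization\\ of Semilinear Transport PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorems of Jakubczyk--Respondek and Hunt--Su--Meyer tell which nonlinear ODEs can be made linear by a change of state and feedback. For boundary-controlled PDEs, linearizing transformations have been built for plants that are already triangular, most recently by Krstic for transport with Volterra nonlinearities, but a criterion has been lacking. We give one for $u_t=u_x+F[u]$, $u(1,t)=U(t)$, where $F$ is any smooth map from $C[0,1]$ to $L^\infty(0,1)$ with $F[0]=0$. Near the origin, this plant is feedback equivalent to pure transport if and only if its linear approximation is exactly controllable and one distribution of codimension one is involutive. The transformation comes from a scalar first integral, with no kernel equations.

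When $F$ is analytic and the linear approximation is controllable, we prove that the same condition decides local flatness, even if the flat output may use finitely many derivatives and distributed delays and predictions of bounded length. This is a PDE counterpart of the Charlet--L\'evine--Marino theorem. It shows that plants with no linear term and a generic quadratic Fredholm kernel are not flat. The Gurtin--MacCamy population model with age-independent mortality turns out to be locally linearizable exactly when the mortality is affine in the total population.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A single-input system $\dot x=f(x)+g(x)u$ in $\R^n$ is locally feedback linearizable exactly when $g,\mathrm{ad}_fg,\dots,\mathrm{ad}_f^{n-1}g$ are independent and the first $n-1$ of them span an involutive distribution \cite{JR,HSM,Isidori}. Dynamic feedback linearizes no further single-input systems \cite{CLM}, so the same test decides flatness \cite{FLMR}.

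For PDEs with boundary control, the theory has so far consisted of constructions. Vazquez and Krstic \cite{VK} linearized parabolic plants with Volterra nonlinearities, and Krstic \cite{K} did the same for hyperbolic ones. These plants are spatially causal: the nonlinearity at $x$ involves only the state on $[0,x]$. They are the PDE version of strict-feedback systems. In \cite{K}, a growth bound on the Volterra kernels is likened to the Hunt--Su--Meyer conditions. That bound secures convergence, but it does not tell which plants can be linearized. Consider
\begin{equation}\label{eq:two}
u_t=u_x+u\int_0^1u\,dx
\qquad\text{and}\qquad
u_t=u_x+\frac12\Big(\int_0^1u\,dx\Big)^2 .
\end{equation}
Both are quadratic, neither is causal, and they have the same linear approximation. We will see that the first is linearized by a transformation in closed form, while the second is neither linearizable nor flat.

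\paragraph{Problem formulation.}
We study the plant
\begin{equation}\label{eq:plant}
u_t(x,t)=u_x(x,t)+F[u(\cdot,t)](x),\qquad u(1,t)=U(t),
\end{equation}
in the state space $X=C[0,1]$, under the following standing assumption.

\begin{assumption}\label{ass}
$F$ is a $C^\infty$ map, in the Fr\'echet sense, from a neighborhood of $0$ in $X$ to $L^\infty(0,1)$, and $F[0]=0$.
\end{assumption}

We call $F$ \emph{analytic} if its Taylor series converges to it uniformly near $0$. Assumption \ref{ass} admits pointwise nonlinearities, integral terms, traces, and nonlinear in-domain action of the input. It covers locally coupled transport channels connected in series, once they are laid end to end. It also covers the \emph{series plants}
\begin{equation}\label{eq:series}
F[\varphi](x)=\sum_{n\ge1}\int_{0\le a_n\le\dots\le a_1\le1}f_n(x,a)\prod_{i=1}^n\varphi(a_i)\,da,
\qquad \|f_n\|_\infty\le\frac{n!\,D_f}{\rho_f^{\,n-1}} .
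\end{equation}
The plants of \cite{K} are series plants with $f_1=0$ and $f_n=0$ for $a_1>x$.

A \emph{trajectory} is a continuous curve $t\mapsto u(t)=u(\cdot,t)\in X$ that satisfies the PDE in \eqref{eq:plant} in the sense of distributions. Its input is its trace at $x=1$. ``Small'' always means of sufficiently small sup norm.

\begin{definition}\label{def:fl}
The plant is \emph{feedback linearizable} if there is a $C^\infty$ diffeomorphism $\cT$ between neighborhoods of $0$ in $X$, with $\cT[0]=0$, such that a small continuous curve $u$ is a trajectory if and only if $w=\cT[u]$ satisfies
\begin{equation}\label{eq:target}
w_t=w_x .
\end{equation}
\end{definition}

The linearizing feedback is then the boundary condition $\cT[u](1)=V$, which gives $w(1,t)=V(t)$ with a new input $V$. As for ODEs, the equivalence must hold for all small inputs, which is more than conjugating one closed loop to a linear one.

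For a function $f$ of time we write $f^t=f(t+\cdot)$, restricted to whichever interval the context requires. The continuous solutions of \eqref{eq:target} are $w(t)=y^t$, with $y$ a continuous scalar function.

\begin{definition}\label{def:flat}
The plant is \emph{flat} if, for some $k$ and $\ell$, there are $C^\infty$ maps
\[
\Psi:C^k[-\ell,\ell]\to X,\qquad H:C^k([-\ell,\ell];X)\to\R,
\]
defined near $0$ and vanishing at $0$, with the following property. For every $y\in C^\infty(\R)$ that is small together with sufficiently many derivatives, $u(t)=\Psi(y^t)$ is a trajectory and $H(u^t)=y(t)$.
\end{definition}

Thus the flat output may involve derivatives, delays and predictions of the state and the input. One usually also asks that all small smooth trajectories arise in this way. Our results hold with or without that requirement.

\paragraph{Summary of the paper's approach and results.}
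Iterated Lie brackets are of little use here, since for pure transport they are all concentrated at $x=1$. We replace their span by the space $\cD(\varphi)$ of first-order changes of the state $\varphi$ that the input can produce within one transit time. In $L^2$ this space would be everything for pure transport. In $C[0,1]$ it has codimension one, like the span of the first $n-1$ brackets in $\R^n$. The results are as follows.
\begin{enumerate}[label=(\roman*)]
\item The linear approximation is equivalent to \eqref{eq:target} if and only if it is exactly controllable. The equivalence is given by an explicit series (Theorem \ref{thm:linear}).
\item The plant is feedback linearizable if and only if its linear approximation is controllable and $\cD$ is involutive (Theorem \ref{thm:main}).
\item An analytic plant with controllable linear approximation is flat if and only if it is feedback linearizable (Theorem \ref{thm:flat}).
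\end{enumerate}
For (iii) we extend Titchmarsh's convolution theorem to power series of time-varying operators. The extension forces every Taylor coefficient of a flat parametrization to use a window of just one transit time, however long a window was allowed.

\paragraph{Relation to work on hyperbolic PDEs.}
Canonical forms for linear hyperbolic systems go back to Russell \cite{Russell}; see Gehring \cite{Gehring} for recent work on strict-feedback forms. Linear Fredholm terms were treated by Bribiesca-Argomedo and Krstic \cite{BK} and by Coron, Hu and Olive \cite{CHO}. The latter prove, for piecewise $H^1$ kernels, that exact controllability in one transit time yields an invertible transformation onto pure transport. Theorem \ref{thm:linear} is a version of their result for arbitrary bounded operators from $X$ to $L^\infty$, with a different proof.

For nonlinear plants, the closest work is \cite{K} and its sequel \cite{K2}. Parametrizing a semilinear hyperbolic system by its trace at the uncontrolled end, and predicting along characteristics, are established ideas \cite{KWR,SA}, and they underlie Corollary \ref{cor:causal}. We know of no earlier necessary and sufficient condition for feedback linearizability or flatness of \eqref{eq:plant}.

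\paragraph{Relation to feedback linearization for ODEs.}
Theorem \ref{thm:main} follows the classical plan of integrating a distribution to get an output of full relative degree \cite{Isidori}. Its condition (c) resembles the discrete-time condition of Jakubczyk \cite{J}. Theorem \ref{thm:flat} borrows from \cite{AMP} the idea of comparing the differential of a flat output with a canonical output of the variational equation. For ODEs that comparison rests on the additivity of the orders of differential operators, and our Lemma \ref{lem:titch} takes its place. For ODEs with point delays, see \cite{MR,CM}.

\paragraph{Organization of the paper.}
Section \ref{sec:traj} parametrizes the trajectories. Sections \ref{sec:linear} and \ref{sec:dist} develop the rank condition and the distribution. Sections \ref{sec:main} and \ref{sec:flat} prove the two main theorems. Section \ref{sec:series} specializes them to causal and series plants, Section \ref{sec:ex} gives examples, and Section \ref{sec:multi} treats several inputs.

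\section{Trajectories and the Drift}\label{sec:traj}

We write $\delta_0\varphi=\varphi(0)$ and $L=DF[0]$. We use without comment that composition with a smooth (analytic) map is smooth (analytic) on spaces of $C^k$ curves over a compact interval. The \emph{variational equation} along a small continuous curve $\gamma$ in $X$ is
\begin{equation}\label{eq:var}
\xi_t=\xi_x+DF[\gamma(t)]\,\xi .
\end{equation}
For $\gamma=0$ it is the \emph{linear approximation} of the plant.

To solve in both directions of time, we describe the input through the difference of the boundary values, as in \cite{CHO}:
\[
j(t)=u(1,t)-u(0,t),\qquad v(t)=j(t)-j(0).
\]
The same notation applies to solutions of \eqref{eq:var}.

\begin{lemma}[Parametrization of trajectories]\label{lem:wp}
Let $I\ni0$ be a compact interval and $C_0(I)=\{v\in C(I):v(0)=0\}$.
\begin{enumerate}[label=(\roman*)]
\item For small $(\varphi,v)\in X\times C_0(I)$ there is a unique small trajectory $u=S(\varphi,v)$ on $I$ with $u(0)=\varphi$ and input $v$. The map $S$ is smooth, and analytic if $F$ is.
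\item Equation \eqref{eq:var} has a unique solution for each $(\xi(0),v)$. The solution operator is smooth in $\gamma$, and analytic if $F$ is. For $\gamma=S(\varphi,\bar v)$ it equals $DS(\varphi,\bar v)$.
\item Existence and uniqueness in (ii) persist if, instead of $v$, one prescribes continuous traces $\xi(1,t)$ for $t\ge0$ and $\xi(0,t)$ for $t\le0$, compatible with $\xi(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $g\in C(I;L^\infty)$ periodically in $x$ and put
\[
\cJ g(x,t)=\int_0^tg(x+t-s,s)\,ds,\qquad\text{so that}\qquad
\|\cJ g(t)\|\le\Big|\int_0^t\|g(s)\|_\infty\,ds\Big| .
\]
For finite sums of products $\alpha(s)\beta(x)$ the integral is continuous in $(x,t)$. By density, $\cJ$ maps $C(I;L^\infty)$ into $C(I;X)$. The trajectories are exactly the solutions of
\begin{equation}\label{eq:fix}
u(x,t)=y(x+t)+\cJ F[u](x,t)
\end{equation}
with $y$ continuous. Here $y=\varphi$ on $[0,1]$ and $y(t+1)-y(t)=j(t)$, so $y$ is a bounded linear function of $(\varphi,v)$. The $n$th power of $\xi\mapsto\cJ(DF[\gamma]\xi)$ has norm at most $C^n/n!$. The Neumann series and the implicit function theorem give (i) and (ii). For (iii), express $y$ from the prescribed traces by \eqref{eq:fix}. This gives a Volterra equation of the same kind, with $C$ doubled.
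\end{proof}

By \eqref{eq:fix}, solutions on adjacent intervals can be concatenated. The trajectories with constant $j$ define a local flow $\Phi_t\varphi=S(\varphi,0)(t)$, which we call the \emph{drift}.

\section{The Linear Approximation: Rank Condition}\label{sec:linear}

We call the linear approximation \emph{controllable} if every $\varphi\in X$ can be reached from $0$ in finite time.

Since $X$ is separable, $(L\varphi)(b)=\int\varphi(a)L(b,da)$ for a measurable family of measures of total variation at most $\|L\|$. Let $\Lambda$ be the measure $L(b,da)\,db$ on $[0,1]^2$. With $a_0=x$ and $b_0=\infty$, define
\begin{equation}\label{eq:N}
\begin{aligned}
\Delta_n(x;a,b)&=\det\big[\one_{a_i<b_j}\big]_{i,j=0}^n,\\
(Nw)(x)&=\sum_{n\ge0}\frac{(-1)^n}{n!}\int\Delta_n(x;a,b)\;w\Big(x+\sum_{i=1}^n(a_i-b_i)\Big)\,d\Lambda^{\otimes n}.
\end{aligned}
\end{equation}

\begin{theorem}[Canonical form of the linear approximation]\label{thm:linear}
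$N$ is a bounded operator on $X$ with $\|N-I\|\le e^{\|L\|}-1$. The linear approximation is controllable if and only if $N$ is invertible. In that case its trajectories are exactly the curves $Ny^t$ with $y$ continuous.
\end{theorem}

We use two classical facts. Every nonzero closed translation-invariant subspace of $C(\R;\mathbb C)$ contains an exponential $e^{st}$ \cite{Schwartz}. If $k$ is a bounded Borel kernel on $[0,1]^2$ whose Fredholm determinant $\sum_n\frac{(-1)^n}{n!}\int\det[k(b_i,b_j)]_{i,j=1}^n\,db$ vanishes, then $1$ is an eigenvalue of $k$ on $L^2$. (This series equals $e^{-\int k(b,b)db}\det_2(I-k)$; see \cite[Ch.~9]{Simon}.)

\begin{proof}
\emph{Step 1: Boundedness.}
Sort the $a_i$ and the $b_j$ increasingly. Each row of the matrix then has the form $(0,\dots,0,1,\dots,1)$ and ends in $1$. There are only $n+1$ such rows. Hence $\Delta_n=0$ unless
\[
a_{(0)}<b_{(0)}\le a_{(1)}<b_{(1)}\le\dots<b_{(n-1)}\le a_{(n)},
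\]
and in that case $\Delta_n=\pm1$. The argument of $w$ in \eqref{eq:N} is then
\begin{equation}\label{eq:theta}
\theta=a_{(0)}+\sum_{i=1}^n\big(a_{(i)}-b_{(i-1)}\big)=a_{(n)}-\sum_{i=0}^{n-1}\big(b_{(i)}-a_{(i)}\big)\in[0,1].
\end{equation}
So the $n$th term is bounded by $\|L\|^n\|w\|/n!$. It is continuous in $x$ by dominated convergence, because the sets $\{b_j=x\}$ are null.

\emph{Step 2: The endpoints.}
By \eqref{eq:theta}, $\theta<1$ when $n\ge1$. If $x=0$, then $\theta=0$ requires each $b_j$, $j\ge1$, to equal some $a_i$. Up to a null set, this means $a_j=b_j$ for all $j\ge1$, and there $\Delta_n=(-1)^n$. Thus, for finite measures $\chi_0,\chi_1$,
\begin{equation}\label{eq:ends}
(Nw)(1)=w(1)+\int_{[0,1)}w\,d\chi_1,\qquad
(Nw)(0)=e^{\Lambda\{a=b\}}w(0)+\int_{(0,1]}w\,d\chi_0 .
\end{equation}

\emph{Step 3: $Ny^t$ is a trajectory.}
Expansion along row $0$ gives
\[
\Delta_n(x;a,b)=\Delta_n(1;a,b)-\sum_{j=1}^n\one_{x<b_j}\,\Delta_{n-1}\big(a_j;(a_i)_{i\ne j},(b_i)_{i\ne j}\big).
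\]
For $s\in\mathbb C$ put $q_s(x)=e^{-sx}(Ne^{s\cdot})(x)$. Summing over $n$,
\[
q_s(x)=q_s(1)+\int\one_{x<b}\,e^{s(a-b)}q_s(a)\,d\Lambda .
\]
Hence $\varphi=Ne^{s\cdot}$ satisfies
\begin{equation}\label{eq:eig}
s\varphi=\varphi'+L\varphi .
\end{equation}
So $Ny^t$ is a trajectory when $y$ is an exponential, and by density for every continuous $y$.

\emph{Step 4: A trajectory $u$ with $u(0)=Nw$ has the form $Ny^t$.}
Put $y=w$ on $[0,1]$. Extend $y$ by solving $(Ny^t)(1)=u(1,t)$ for $t\ge0$ and $(Ny^t)(0)=u(0,t)$ for $t\le0$. By \eqref{eq:ends}, these equations are solved by contraction on successive intervals of a fixed small length. Lemma \ref{lem:wp}(iii) gives $u(t)=Ny^t$.

If $N$ is invertible, this describes all trajectories, and controllability is inherited from \eqref{eq:target}. Conversely, taking $w=0$ shows that every reachable state is in the range of $N$. So controllability makes $N$ onto.

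\emph{Step 5: Controllability makes $N$ injective.}
Suppose $Nw=0$ with $w\ne0$. Step 4, with $u=0$, gives a nonzero $y\in C(\R)$ such that $Ny^t=0$ for all $t$. By Schwartz's theorem, $q_s\equiv0$ for some $s$.

Fix $x_0\in[0,1]$. Subtracting row $0$ from the others gives $\Delta_n(x_0;a,b)=\det[\one_{a_i<b_j}-\one_{x_0<b_j}]_{i,j=1}^n$. Therefore $q_s(x_0)$ is the Fredholm determinant of
\[
k(b,b')=\int(\one_{a<b'}-\one_{x_0<b'})\,e^{s(a-b)}L(b,da).
\]
So $g=kg$ for some $g\ne0$. Then $\varphi(x)=e^{sx}\int_x^{x_0}g$ is a nonzero solution of \eqref{eq:eig} that vanishes at $x_0$. As $x_0$ is arbitrary, the kernel of $s-\partial_x-L:H^1\to L^2$ has dimension at least two. This operator is a compact perturbation of $-\partial_x$ and has index one. Hence some $\psi\in L^2\setminus\{0\}$ annihilates its range.

For a trajectory with $u(0)=0$, the function $f=\int_0^tu$ satisfies $u(t)=f'+Lf$, and so lies in $H^1$. Thus $z(t)=\int_0^1\psi\,u(t)\,dx$ satisfies $z(t)=s\int_0^tz$, and $z\equiv0$. This contradicts controllability.
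\end{proof}

\section{The Reachable Distribution}\label{sec:dist}

For small $\gamma\in C([-1,0];X)$ and small $\varphi\in X$, define
\[
\cR(\gamma)=\{\xi(0):\ \xi\text{ solves \eqref{eq:var} on }[-1,0],\ \xi(-1)=0\},
\qquad
\cD(\varphi)=\cR\big(S(\varphi,0)\big).
\]
For pure transport, both are $\ker\delta_0$.

\begin{lemma}[The annihilating form]\label{lem:form}
Let the linear approximation be controllable, and let $e=N1$ be the image of the constant function $1$. For small $\gamma$ there is a unique $\Omega(\gamma)\in X^*$ with kernel $\cR(\gamma)$ and $\Omega(\gamma)e=1$. The map $\Omega$ is smooth, and analytic if $F$ is. Moreover $\Omega(0)=\delta_0N^{-1}$.
\end{lemma}

\begin{proof}
Let $R(\gamma)$ send the input $v\in C[-1,0]$, with $v(-1)=0$, to $\xi(0)$. For $\gamma=0$ we have $\xi(t)=Ny^t$, with $y=0$ on $[-1,0]$ and otherwise arbitrary. Hence $R(0)$ is injective with range $N\ker\delta_0$. The map $(v,c)\mapsto R(\gamma)v+ce$ is therefore an isomorphism onto $X$ at $\gamma=0$, and so for small $\gamma$. Take for $\Omega(\gamma)$ the second component of its inverse.
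\end{proof}

A solution of \eqref{eq:var} that vanishes at some time can be continued by zero into the past. Consequently
\begin{equation}\label{eq:P}
\xi(t-r)=0\ \text{ for some } r\in[0,1]\quad\Longrightarrow\quad\Omega(\gamma^t)\,\xi(t)=0 .
\end{equation}
Put $\omega(\varphi)=\Omega(S(\varphi,0))$, so that $\cD=\ker\omega$. The distribution $\cD$ is \emph{involutive} if $d\omega$ vanishes on it, that is, if for small $\varphi$
\begin{equation}\label{eq:inv}
\big(D\omega(\varphi)\xi_1\big)\xi_2=\big(D\omega(\varphi)\xi_2\big)\xi_1
\qquad\text{for all }\xi_1,\xi_2\in\cD(\varphi).
\end{equation}

\section{Main Result: Rank and Involutivity}\label{sec:main}

\begin{theorem}[Criterion for feedback linearizability]\label{thm:main}
Under Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The plant \eqref{eq:plant} is feedback linearizable.
\item The linear approximation is controllable, and $\cD$ is involutive.
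\item The linear approximation is controllable, and $\cR(\gamma)=\cD(\gamma(0))$ for every small trajectory $\gamma$ on $[-1,0]$.
\end{enumerate}
In that case there is a smooth functional $h$ with $h(0)=0$, $dh(0)=\omega(0)$ and $\ker dh=\cD$. For every such $h$,
\begin{equation}\label{eq:T}
\cT[\varphi](x)=h(\Phi_x\varphi),\qquad 0\le x\le1,
\end{equation}
is a linearizing transformation. If $F$ is analytic, $h$ and $\cT$ can be chosen analytic.
\end{theorem}

\begin{proof}
\emph{(a) implies (c).}
Let $\gamma$ be a small trajectory. Differentiating $\cT[S(\varphi,v)]$ shows that $\xi\mapsto D\cT[\gamma]\xi$ sends solutions of \eqref{eq:var} to solutions of \eqref{eq:target}. Differentiating $\cT^{-1}[\cT[\gamma]+\epsilon w]$ shows that every solution $w$ of \eqref{eq:target} is obtained. For $\gamma=0$ this gives controllability. In general it gives $\cR(\gamma)=D\cT[\gamma(0)]^{-1}\ker\delta_0$, which depends only on $\gamma(0)$.

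\emph{(c) implies (b).}
Fix a small $\varphi$, and let $E(v)=S(\Phi_{-1}\varphi,v)(1)$ for $v\in C_0[0,1]$. By (c), the range of $DE(v)$ is $\cD(E(v))$. So the pullback $E^*\omega$ vanishes, and hence $E^*d\omega=0$. At $v=0$ this is \eqref{eq:inv}.

We prove that (b) implies (a) in four steps.

\emph{Step 1: The first integral.}
By the Frobenius theorem in Banach spaces \cite[Ch.~VI]{Lang}, an involutive smooth subbundle with complemented fibers is constant in suitable local coordinates. The line $\R e$ is transversal to $\cD$. So the local leaf through $\varphi$ meets it at a single point $h(\varphi)e$, and this $h$ has the required properties. To compute it, solve the scalar ODE
\begin{equation}\label{eq:h}
c'(\theta)=-\omega\big(\theta\varphi+c(\theta)e\big)\varphi,\qquad c(1)=0 .
\end{equation}
The curve $\theta\varphi+c(\theta)e$ is tangent to $\cD$, so $h(\varphi)=c(0)$. In particular, $h$ is analytic if $\omega$ is.

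\emph{Step 2: $\cT$ is a local diffeomorphism.}
The map \eqref{eq:T} is smooth into $X$ by Lemma \ref{lem:wp}. A trajectory of the linear approximation starting at $\varphi$ is $Ny^t$ with $y^0=N^{-1}\varphi$, and $dh(0)Ny^x=y(x)$. Hence $D\cT[0]=N^{-1}$.

\emph{Step 3: Trajectories are sent to solutions of \eqref{eq:target}.}
The claim is local in time, so let $u=S(\varphi,v)$ on $[0,1]$ and $w=\cT[u]$. By continuity of $S$ we may assume that $v$ is Lipschitz. Fix $t\in[0,1)$ and $x\in(0,1]$, and set
\[
G(\tilde v)=h\big(S(u(t),\tilde v)(x)\big),\qquad \tilde v\in C_0[0,x].
\]
Then $G(0)=w(x,t)$. By \eqref{eq:P}, the derivative of $S(u(t),\tilde v)(x)$ at $\tilde v=0$ takes values in $\cD(\Phi_xu(t))$. Therefore $DG(0)=0$.

The input $v_\epsilon(s)=v(t+\min(s,\epsilon))-v(t)$ follows $u$ for time $\epsilon$ and the drift afterwards. Its norm is $O(\epsilon)$, so
\[
w(x-\epsilon,t+\epsilon)=h\big(\Phi_{x-\epsilon}u(t+\epsilon)\big)=G(v_\epsilon)=w(x,t)+O(\epsilon^2).
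\]
A continuous function with zero right derivative is constant. Thus $w$ is constant along characteristics.

\emph{Step 4: Every small solution of \eqref{eq:target} is obtained.}
Let $W$ be the Banach space of continuous solutions of \eqref{eq:target} for $t\in[0,1]$. By Step 3, $(\varphi,v)\mapsto\cT[S(\varphi,v)]$ is a smooth map into $W$. Its derivative at $0$ is $N^{-1}DS(0,0)$, which is an isomorphism onto $W$ by Theorem \ref{thm:linear}. So its image contains a neighborhood of $0$. Other time intervals follow by extension, restriction and concatenation.
\end{proof}

\begin{remark}
Every linearizing transformation has the form \eqref{eq:T}, with $h=\delta_0\cT$ a first integral of $\cD$. So $\cT$ is unique up to a pointwise substitution $w\mapsto\alpha(w)$.
\end{remark}

\section{Flatness Is Equivalent to Feedback Linearizability}\label{sec:flat}

\begin{theorem}[Criterion for flatness]\label{thm:flat}
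Let $F$ be analytic and let the linear approximation be controllable. Then the plant is flat if and only if it is feedback linearizable, and hence if and only if $\cD$ is involutive.
\end{theorem}

The proof rests on a lemma about operators of the form
\begin{equation}\label{eq:A}
(A\eta)(t)=\sum_\lambda e^{i\lambda t}\langle a_\lambda,\eta^t\rangle .
\end{equation}
The sum runs over finitely many real $\lambda$, and the $a_\lambda$ are compactly supported distributions. The operators act on the space $C_b^\infty$ of functions on $\R$ that are bounded with all their derivatives. Testing on $\eta=e^{i\mu t}$ shows that $A$ determines its coefficients. The coefficient of $BA$ at frequency $\nu$ is
\begin{equation}\label{eq:BA}
\sum_{\lambda+\mu=\nu}(e^{i\lambda\cdot}b_\mu)*a_\lambda .
\end{equation}
We use the Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Hormander}: for compactly supported distributions, the convex hull of the support of $a*b$ is the sum of the convex hulls of the supports of $a$ and $b$.

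\begin{lemma}[Invertible series with bounded window]\label{lem:titch}
Let $A_n,B_n$, $n\ge0$, have the form \eqref{eq:A}, with all coefficients $a_{n,\lambda},b_{n,\lambda}$ supported in one compact interval. Suppose that $A_0$ and $B_0$ contain only the frequency $0$, and that
\[
\Big(\sum_n\epsilon^nB_n\Big)\Big(\sum_n\epsilon^nA_n\Big)=I
\]
as formal series. Then $a_{0,0}=c\,\delta_{\theta_0}$ for some $c\ne0$ and $\theta_0\in\R$, and every $a_{n,\lambda}$ is supported in $\{\theta_0\}$.
\end{lemma}

\begin{proof}
Since $b_{0,0}*a_{0,0}=\delta_0$, the support of $a_{0,0}$ is a point $\theta_0$. Its Fourier--Laplace transform is an exponential times a polynomial and has no complex zeros. So $a_{0,0}=c\,\delta_{\theta_0}$.

Let $\sigma(a)=\max\operatorname{supp}a$, with $\sigma(0)=-\infty$, and fix $r>0$. The supports are bounded, so $\sigma(a_{n,\lambda})-rn$ attains its maximum at finitely many indices. Let $(n_1,\lambda_1)$ be the lexicographically largest of them. Choose $(n_2,\lambda_2)$ in the same way for $b$.

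Consider the coefficient of the product with index $(n_1+n_2,\lambda_1+\lambda_2)$. By \eqref{eq:BA}, it is a finite sum of convolutions. One of them has $\sigma$ equal to $\sigma(a_{n_1,\lambda_1})+\sigma(b_{n_2,\lambda_2})$. In every other one, some factor has an index lexicographically larger than the chosen index, so $\sigma$ is strictly smaller. The coefficient is therefore nonzero, which forces $n_1=n_2=0$.

Hence $\sigma(a_{n,\lambda})\le\theta_0+rn$ for all $n$ and $\lambda$. Let $r\to0$, and repeat the argument for the left ends of the supports.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
A linearizable plant is flat, with $\Psi(y)=\cT^{-1}[y|_{[0,1]}]$ and $H(u)=\delta_0\cT[u(0)]$, and this parametrizes all its small trajectories. Conversely, let the plant be flat. We verify condition (c) of Theorem \ref{thm:main}.

\emph{Step 1: An output of the variational equation.}
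Let $\xi$ solve \eqref{eq:var} along a small $\gamma\in C([-1,1];X)$, and put $\zeta(t)=\Omega(\gamma^t)\xi(t)$. By \eqref{eq:P}, $\zeta|_{[0,1]}$ is determined by $\xi(0)$. Write
\begin{equation}\label{eq:O}
\zeta|_{[0,1]}=\cO(\gamma)\,\xi(0).
\end{equation}
Computing with the input $v=0$ shows that $\cO$ is smooth with values in the bounded operators on $X$, and that $\cO(0)=N^{-1}$. So $\cO(\gamma)$ is invertible for small $\gamma$.

\emph{Step 2: Two mutually inverse operators.}
With $u(t)=\Psi(y^t)$, define
\[
\mathsf a(y)\eta=\Omega(u|_{[-1,0]})\,D\Psi(y)\eta,
\qquad
\mathsf b(y)\zeta=DH(u)\big(t\mapsto\cO(u^t)^{-1}\zeta^t\big).
\]
Let $Y=C^{2k}[-2\ell-1,2\ell+1]$. The map $y\mapsto u$ is smooth from a neighborhood of $0$ in $Y$ to $C^k([-\ell-1,\ell+1];X)$. So $\mathsf a$ and $\mathsf b$ are smooth near $0$ with values in $Y^*$.

Let $y,\eta\in C_b^\infty$ and let $\epsilon$ be small. Then $\xi(t)=D\Psi(\epsilon y^t)\eta^t$ solves \eqref{eq:var} along $u_\epsilon(t)=\Psi(\epsilon y^t)$. Its output is
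\[
\zeta_\epsilon(t)=\mathsf a(\epsilon y^t)\eta^t,
\]
a smooth function of $(\epsilon,t)$. Differentiating the identity $H(u^t)=y(t)$ and using \eqref{eq:O} gives
\begin{equation}\label{eq:inverse}
\eta(t)=\mathsf b(\epsilon y^t)\,\zeta_\epsilon^t .
\end{equation}

Let $\mathsf a_n,\mathsf b_n,\Psi_n$ denote the homogeneous Taylor terms of degree $n$ at $0$. If $y$ is a real trigonometric polynomial, the operators $(A_n\eta)(t)=\mathsf a_n(y^t)\eta^t$ and $(B_n\zeta)(t)=\mathsf b_n(y^t)\zeta^t$ have the form \eqref{eq:A}. Their coefficients are supported in $[-2\ell-1,2\ell+1]$. Expanding \eqref{eq:inverse} in $\epsilon$ shows that Lemma \ref{lem:titch} applies.

In particular $\mathsf a(0)=c\,\delta_{\theta_0}$. Replace the flat output by $c\,y(\cdot+\theta_0)$, enlarging $\ell$, so that $\mathsf a(0)=\delta_0$. Trigonometric polynomials are dense in $Y$. The lemma therefore gives
\begin{equation}\label{eq:point}
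\operatorname{supp}\mathsf a_n(y)\subset\{0\}\qquad\text{for all }n\text{ and all }y\in Y .
\end{equation}

\emph{Step 3: The window of $\Psi$ shrinks to $[0,1]$.}
Write $\approx$ for equality of Taylor series at $\epsilon=0$. By \eqref{eq:O},
\[
D\Psi(\epsilon y)\eta=\cO(u_\epsilon)^{-1}\,\zeta_\epsilon|_{[0,1]} .
\]
At $\epsilon=0$ this gives $\Psi_1\eta=N\eta|_{[0,1]}$. If $\eta=0$ on $[0,1]$, all its derivatives vanish there, and \eqref{eq:point} gives $\zeta_\epsilon|_{[0,1]}\approx0$. Then $D\Psi_n(y)\eta=0$ for all $n$ and all $y\in C_b^\infty$. So, on $C_b^\infty$, each $\Psi_n(y)$ depends only on $y|_{[0,1]}$.

\emph{Step 4: $\Omega$ is independent of the past to all orders.}
Let $y,\tilde y\in C_b^\infty$ agree on $[0,1]$. Let $\gamma_\epsilon,\tilde\gamma_\epsilon$ be the trajectories on $[-1,0]$ generated by $\epsilon y,\epsilon\tilde y$. By Step 3,
\begin{equation}\label{eq:same}
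\gamma_\epsilon(0)\approx\tilde\gamma_\epsilon(0),\qquad
D\Psi(\epsilon y)\eta\approx D\Psi(\epsilon\tilde y)\eta\quad\text{for all }\eta\in C_b^\infty .
\end{equation}
If $\eta$ vanishes near $0$, then $\mathsf a(\epsilon y)\eta\approx0\approx\mathsf a(\epsilon\tilde y)\eta$ by \eqref{eq:point}. Hence
\[
\big(\Omega(\gamma_\epsilon)-\Omega(\tilde\gamma_\epsilon)\big)\,D\Psi(\epsilon y)\eta\approx0 .
\]
Suppose that $\Omega(\gamma_\epsilon)-\Omega(\tilde\gamma_\epsilon)$ has a first nonzero Taylor coefficient. This functional annihilates $N\eta|_{[0,1]}$ for all such $\eta$, and hence all of $N\ker\delta_0$. It also annihilates $e$, by the normalization of $\Omega$. So it is zero, a contradiction. Thus
\begin{equation}\label{eq:sameO}
\Omega(\gamma_\epsilon)\approx\Omega(\tilde\gamma_\epsilon).
\end{equation}

\emph{Step 5: Analyticity.}
The map $M(\varphi,v)=\Omega(S(\varphi,v))-\omega(\varphi)$ is analytic near $0$ in $X\times C_0[-1,0]$, and $M(\varphi,0)=0$. Suppose that it has a first nonzero homogeneous term $M_n$.

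Let $\Pi y$ be the pair $(\varphi,v)$ of the linear trajectory $Ny^t$, $-1\le t\le0$. By Theorem \ref{thm:linear}, $\Pi$ is an isomorphism from $C[-1,1]$ onto $X\times C_0[-1,0]$. Its first component is $Ny|_{[0,1]}$. By Step 3, the pair of $\gamma_\epsilon$ is $\epsilon\Pi y+O(\epsilon^2)$. So \eqref{eq:same} and \eqref{eq:sameO} give
\[
M_n(\Pi y)=M_n(\Pi\tilde y).
\]
By density, this holds for all continuous $y,\tilde y$ that agree on $[0,1]$. Hence $M_n(\varphi,v)=M_n(\varphi,0)=0$, a contradiction. So $M=0$ near $0$, which is condition (c).
\end{proof}

\section{Causal Plants and Series Plants}\label{sec:series}

Call $F$ \emph{causal} if, for each $x$, the restriction of $F[\varphi]$ to $[0,x]$ depends only on that of $\varphi$. Such plants satisfy the criterion automatically, which explains why no involutivity condition appears in \cite{K}.

\begin{corollary}[Causal plants]\label{cor:causal}
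Every causal plant satisfying Assumption \ref{ass} is feedback linearizable. One may take $\cT[\varphi](x)=u(0,x)$, where $u$ is any small trajectory starting at $\varphi$.
\end{corollary}

\begin{proof}
Causality gives $\|DF[\gamma]\xi\|_{L^\infty(0,x)}\le C\|\xi\|_{C[0,x]}$. Given $\varphi$, solve the linear approximation backward from $\xi(0)=\varphi$, with a trace $\xi(0,t)$ that vanishes for $t\le-1$. Integrate along characteristics in the triangle $t\ge-2$, $x+t\le-1$. Gr\"onwall's inequality in $x$ shows that $\xi=0$ there. So $\xi(-2)=0$, and the linear approximation is controllable.

If $\xi$ solves \eqref{eq:var} with $\xi(-1)=0$, Gr\"onwall's inequality in $t$ gives $\xi=0$ for $x+t\le0$. So the hyperplane $\cR(\gamma)$ equals $\ker\delta_0$. Theorem \ref{thm:main} applies, with $h$ a multiple of $\delta_0$.
\end{proof}

For series plants, the transformation has the form used in \cite{K} whenever it exists, except that the integrals extend over the whole interval. Bounded multilinear forms on $L^1$ are given by bounded kernels. So the series \eqref{eq:series} are exactly the maps from $L^1$ to $L^\infty$ that are analytic near $0$ and vanish at $0$.

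\begin{proposition}[Series form of the transformation]\label{prop:series}
If a series plant is feedback linearizable, one can take $\cT=I-K$, with $K$ analytic from a neighborhood of $0$ in $L^1$ into $X$. Thus $K$ is a series of type \eqref{eq:series}, the feedback is $U=K[u](1)+V$, and $\cT$ is also a local diffeomorphism of $L^2(0,1)$.
\end{proposition}

\begin{proof}
Call a linear operator \emph{regularizing} if it is bounded from $L^1$ to $X$. If $Q$ is regularizing and $I+Q$ is invertible on $X$, then $(I+Q)^{-1}-I=-(I+Q)^{-1}Q$ is regularizing. Integrating first in $a_1$ in \eqref{eq:N} shows that $N-I$ is regularizing. Hence so is $N^{-1}-I$.

Equation \eqref{eq:fix} can now be solved in $C([-1,1];L^1)$, analytically in $(\varphi,j)$ near $0$ in $L^1\times L^1$. The same equation for \eqref{eq:var}, started at $t=-1$ and parametrized by $y|_{[0,1]}$, gives
\[
\cR(\gamma)=(I+Q(\gamma))\ker\delta_0 .
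\]
Here $Q(\gamma)$ is regularizing and analytic in $\gamma\in C([-1,0];L^1)$. The functional $\omega(0)(I+Q(0))-\delta_0$ is $L^1$-continuous and vanishes on $\ker\delta_0$, so it is zero. Since $I+Q(0)$ maps $\ker\delta_0$ bijectively onto $\ker\omega(0)$, it is invertible on $X$. Therefore $\cR(\gamma)$ is the kernel of
\[
\delta_0(I+Q(\gamma))^{-1}=\delta_0+\kappa(\varphi,j),
\]
where $\kappa$ is analytic with values in $(L^1)^*$.

Two functionals of this form with the same kernel are equal. By condition (c), $\kappa$ does not depend on the small continuous $j$ compatible with $\varphi$. Letting $j\to0$ in $L^1$ gives $\cD=\ker(\delta_0+\kappa_0)$, where $\kappa_0=\kappa(\cdot,0)$. By involutivity, $d\kappa_0$ vanishes on $\cD(\varphi)$, which is dense in $L^1$. So $d\kappa_0=0$ for small $\varphi\in X$, and by Taylor expansion near $0$ in $L^1$. Hence $\kappa_0=dh_0$ with $h_0$ analytic on $L^1$ and $h_0(0)=0$.

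Use $h=\delta_0+h_0$ in \eqref{eq:T}. For every small trajectory $u$ starting at $\varphi$,
\[
\cT[\varphi](x)=h(u(x))=\varphi(x)+\cJ F[u](0,x)+h_0(u(x)),
\]
where $u(x)$ is the state at time $x$. Letting $j\to0$ again exhibits $K$. Finally, $D\cT[0]=N^{-1}$ is invertible on $L^2$.
\end{proof}

The first nonlinear term of a plant already yields an explicit necessary condition.

\begin{proposition}[The first obstruction]\label{prop:obs}
Let $F=F_n+O(\|\varphi\|^{n+1})$, with $F_n$ homogeneous of degree $n\ge2$. For $y\in C[-1,1]$ put
\[
J(y)=\int_0^1F_n[y^{-x}](x)\,dx,
\]
an integral along a characteristic, understood as in the definition of $\cJ$. If the plant is feedback linearizable, then
\begin{equation}\label{eq:split}
J(y_-+y_+)=J(y_-)+J(y_+)
\end{equation}
whenever $y_-$ vanishes on $[0,1]$ and $y_+$ vanishes on $[-1,0]$. For a series plant this says that
\begin{equation}\label{eq:xray}
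\int_{-\theta_n}^{1-\theta_1}f_n(x,x+\theta_1,\dots,x+\theta_n)\,dx=0
\end{equation}
for almost all $\theta_n\le\dots\le\theta_1$ with $\theta_n<0<\theta_1<\theta_n+1$.
\end{proposition}

\begin{proof}
Here $N=I$ and $\omega=\delta_0+O(\|\varphi\|^{n-1})$. By \eqref{eq:h} and \eqref{eq:T}, $\cT^{-1}=I+Z+O(\|\cdot\|^{n+1})$ with $Z$ homogeneous of degree $n$. Insert the trajectory $\cT^{-1}[\epsilon y^t]$ into the PDE. At order $\epsilon^n$, the function $z(t)=Z[y^t]$ satisfies $z_t=z_x+F_n[y^t]$. Integration along $x+t=0$ gives
\[
J(y)=Z[y^0](0)-Z[y^{-1}](1).
\]
The first term involves only $y|_{[0,1]}$ and the second only $y|_{[-1,0]}$. This proves \eqref{eq:split}.

For a series plant, substitute $\theta_i=a_i-x$ in $J$. Then \eqref{eq:split} says that the part of the integral over $\theta_n<0<\theta_1$ vanishes whenever $y(0)=0$. Such $y$ are dense in $L^1$, and polarization gives \eqref{eq:xray}.
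\end{proof}

\begin{corollary}[Generic series plants are not flat]\label{cor:generic}
A series plant with $f_1=0$ is neither feedback linearizable nor flat unless $f_2$ satisfies \eqref{eq:xray}. The kernels that do so form a closed subspace of infinite codimension in $L^\infty$.
\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:obs} with Theorem \ref{thm:flat}. The left side of \eqref{eq:xray} is a bounded linear map of $f_2$ with infinite-dimensional range.
\end{proof}

The second plant in \eqref{eq:two} has $f_2\equiv1$ and fails the test. It differs from the example of \cite{K} only in the upper limit of the integral, which is $1$ instead of $x$.

\begin{remark}
Working in $L^2$ does not remove the obstruction. Suppose that a smooth local diffeomorphism $\cT$ of $L^2$, with $\cT[0]=0$, linearizes a series plant. Then $\Psi(y)=\cT^{-1}[y|_{[0,1]}]$ is smooth from $C^1$ into $H^1\subset X$, because $\partial_x\Psi(y)=D\cT^{-1}[y]y'-F[\Psi(y)]$. With $w=\cT[u]$, we recover $y(t)=\int_0^1w\,dx-\frac{d}{dt}\int_0^1(1-x)w\,dx$. So the plant is flat.
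\end{remark}

\section{Two Examples}\label{sec:ex}

\subsection{An age-structured population}

Consider the Gurtin--MacCamy model \cite{GM}
\begin{equation}\label{eq:GM}
u_t=u_x+m(P)\,u,\qquad P(t)=\int_0^1u(x,t)\,dx .
\end{equation}
The age is $1-x$, the input is the birth rate, and $-m(P)$ is the mortality.

\begin{proposition}[Only the logistic model is linearizable]\label{prop:GM}
For $m\in C^\infty$, the plant \eqref{eq:GM} is feedback linearizable if and only if $m$ is affine near $0$. For $m(P)=cP$, a linearizing transformation and its feedback are
\[
w(x)=\frac{u(x)}{1-c\int_0^xa\,u(a)\,da+c\int_x^1(1-a)\,u(a)\,da},
\qquad
U=\Big(1-c\int_0^1a\,u(a)\,da\Big)V .
\]
\end{proposition}

\begin{proof}
Here $Nw=e^{m(0)(1-x)}w$, which is invertible. Let $u$ be a small trajectory on $[-1,0]$ ending at $\varphi$. Let $\xi$ solve \eqref{eq:var} along $u$ with $\xi(-1)=0$, and put $r(t)=\int_{-1}^tm'(P)\int_0^1\xi\,dx\,ds$. Then
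\[
(\xi-ru)\exp\int_t^0m(P)\,ds=\nu(x+t),
\]
where $\nu$ is continuous, zero on $[-1,0]$, and otherwise arbitrary. Substituting this into the definition of $r$ gives
\[
\dot r=m'(P)\Big(Pr+e^{-\int_t^0m(P)ds}\int_0^{1+t}\nu\,dx\Big).
\]
Solving, with $\beta(t)=m'(P(t))\exp\int_t^0\big(Pm'(P)-m(P)\big)ds$, we obtain
\[
\cR(u)=\Big\{\nu+\varphi\int_{-1}^0\beta(t)\int_0^{1+t}\nu\,dx\,dt\ :\ \nu\in\ker\delta_0\Big\}.
\]
If $m$ is affine, $\beta$ does not depend on the trajectory, and condition (c) holds.

Conversely, assume (c). For small $p\ne0$, let $\varphi$ be the equilibrium proportional to $e^{-m(p)x}$ with integral $p$. Since $\varphi(0)\ne0$, the space $\cR(u)$ determines $\beta$. Because $\dot P=j+m(P)P$, any $P$ that is $C^1$-close to $p$, with $P(0)=p$ and $\dot P(0)=0$, comes from a trajectory ending at $\varphi$. Take $P=p+\epsilon\chi$ with $\chi(0)=\dot\chi(0)=0$, $\int_{-1}^0\chi=0$ and $\chi(-1)=1$. The derivative of $\beta(-1)$ at $\epsilon=0$ is a nonzero multiple of $m''(p)$. Hence $m''(p)=0$.

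For $m=cP$, let $E$ be the denominator of $w$. Integration by parts gives
\[
(\partial_t-\partial_x)E=cP+cP(E-1)=cPE .
\]
So $w=u/E$ satisfies \eqref{eq:target}. The transformation has derivative $I$ at $0$, and Step 4 in the proof of Theorem \ref{thm:main} completes the argument.
\end{proof}

By Theorem \ref{thm:flat}, the model with an analytic, non-affine mortality is not flat.

\subsection{A local hyperbolic system that is not flat}

The obstruction also occurs without integral terms. Consider three channels on $[0,1]$, connected in series:
\[
\begin{gathered}
p_t=p_x,\qquad q_t=-q_x+pr,\qquad r_t=r_x,\\
p(1,t)=U(t),\qquad q(0,t)=p(0,t),\qquad r(1,t)=q(1,t).
\end{gathered}
\]
Let $u(\sigma)$ equal $r(\sigma)$ on $[0,1]$, $q(2-\sigma)$ on $[1,2]$, and $p(\sigma-2)$ on $[2,3]$. Up to rescaling, this is \eqref{eq:plant} on $[0,3]$ with
\[
F[\varphi](\sigma)=\one_{(1,2)}(\sigma)\,\varphi(4-\sigma)\,\varphi(2-\sigma).
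\]
The linear approximation is pure transport. The functional of Proposition \ref{prop:obs} is $J(y)=\frac12\int_0^2y(\theta)y(\theta-2)\,d\theta$, which violates \eqref{eq:split}. So this system is neither feedback linearizable nor flat.

\section{Several Inputs}\label{sec:multi}

Now let $X=\prod_{i=1}^mC[0,\tau_i]$ and consider
\[
\partial_tu_i=\partial_xu_i+F_i[u],\qquad u_i(\tau_i,t)=U_i(t),
\]
with $F$ smooth into $\prod_iL^\infty(0,\tau_i)$ and $F[0]=0$. The target consists of $m$ uncoupled transport equations on intervals $[0,\sigma_i]$. The lengths $\sigma_i>0$ play the role of the Brunovsk\'y indices. Lemma \ref{lem:wp} holds componentwise. Let $\cD_\sigma(\varphi)$ be defined like $\cD(\varphi)$, with $[-\sigma,0]$ in place of $[-1,0]$.

\begin{theorem}[Criterion for several inputs]
The plant is equivalent to this target, in the sense of Definition \ref{def:fl}, if and only if both of the following hold.
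\begin{enumerate}[label=(\roman*)]
\item A linear isomorphism $N$ of the state spaces carries the solutions of the target onto those of the linear approximation.
\item Near $0$, each of $\cD_{\sigma_1},\dots,\cD_{\sigma_m}$ is an involutive smooth subbundle with complemented fibers.
\end{enumerate}
\end{theorem}

\begin{proof}
For the target, $\cD_\sigma$ is the constant complemented subspace
\[
W_\sigma=\{w:\ w_i=0\text{ on }[0,\sigma_i-\sigma]\text{ whenever }\sigma_i\ge\sigma\}.
\]
Differentiating an equivalence $\cT$, as in Theorem \ref{thm:main}, gives (i) and $\cD_\sigma(\varphi)=D\cT[\varphi]^{-1}W_\sigma$. This implies (ii).

Conversely, by (i), the functional $\varphi\mapsto(N^{-1}\varphi)_i(0)$ annihilates $\cD_{\sigma_i}(0)$. By (ii) and the Frobenius theorem, it is the differential at $0$ of a first integral $h_i$ of $\cD_{\sigma_i}$ with $h_i(0)=0$. Put $\cT[\varphi]_i(x)=h_i(\Phi_x\varphi)$ for $0\le x\le\sigma_i$. Then $D\cT[0]=N^{-1}$. Since $\cD_x\subset\cD_{\sigma_i}$ for $x\le\sigma_i$, Step 3 in the proof of Theorem \ref{thm:main} applies to each component. Step 4 is unchanged.
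\end{proof}

\section{Conclusions}

Near an equilibrium, semilinear transport with one boundary input obeys the same two laws as a single-input ODE. Feedback linearizability is equivalent to controllability of the linear approximation together with involutivity. For analytic plants with controllable linear approximation, flatness is the same property. Spatial causality implies both conditions, but the logistic population model shows that it is not necessary.

The results are local, and they do not cover state-dependent transport speeds. The negative results concern exact linearization and flatness and do not rule out stabilization. We have not decided whether Theorem \ref{thm:flat} holds for smooth plants that are not analytic, and we make no claim about flatness with several inputs.

\end{document}
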